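\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\WI}{W_0^{\mathrm{Ins}}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}

\begin{document}

\title[The Optimal Indemnity under Maxmin Expected Utility]{A Short Proof of the Optimal Indemnity Formula under Maxmin Expected Utility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Optimal Insurance, Multiple Priors, Singular Beliefs, Maximizing Sequences}

\begin{abstract}
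We give a short, self-contained proof of the theorem of Birghila, Boonen, and Ghossoub on optimal insurance of a bounded loss under maxmin expected utility. The insured has a convex, weak$^*$-compact set of countably additive priors and a strictly concave utility satisfying the Inada conditions; the insurer may be risk-averse or risk-neutral. One least-squares argument gives the worst-case prior and the multiplier together. An optimal indemnity of the asserted form is then read off a maximizing sequence. No minimax theorem, duality theorem, or compactness of the set of indemnities is invoked. We make two necessary corrections to the preprint's statement, concerning an additive constant and the case in which full insurance is strictly affordable. We also prove the companion theorem in which the no-sabotage condition holds almost surely for the insurer, and show that an extra term is needed if it must hold in every state.
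\end{abstract}

\maketitle

\section{Introduction}

A basic question in the theory of insurance is how a decision maker (DM) should spend a given premium on coverage against a random loss. When the DM is risk-averse, the insurer is risk-neutral, and both agree on the loss distribution, Arrow \cite{Arrow} finds that a deductible is optimal. Raviv \cite{Raviv} shows that risk aversion of the insurer leads to coinsurance. In both models the contract can be computed state by state: make the two marginal utilities proportional, and truncate the payment so that it lies between zero and the loss.

\subsection*{Ambiguity and the Optimal Indemnity}
Birghila, Boonen, and Ghossoub \cite{BBG} extend this rule to a DM with the Maxmin Expected Utility (MEU) preferences of Gilboa and Schmeidler \cite{GS}.\footnote{Theorem numbers, comparisons, and corrections refer to the October 2020 preprint \cite{BBG}. We have not compared our arguments with the text of the journal version \cite{BBGj}.} Their main result, Theorem~3.2, says that the rule holds under a worst-case prior, except on an event that the insurer considers null, where the loss is fully covered. Their Theorem~3.4 is the counterpart under the \emph{no-sabotage} condition, which requires both indemnity and retention to be nondecreasing in the loss.

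The proof in \cite{BBG} first applies Sion's theorem \cite{Sion} to fix a prior. It splits the resulting problem into a singular and an absolutely continuous problem, which are recombined following \cite{Ghossoub}. It then applies Lagrangian duality, derives a variational inequality, analyzes its sign sets, and bounds the multiplier. Attainment of the maxmin value needs a further argument, since Sion's theorem is applied with compactness only on the side of the priors. Moreover, a best response to the worst-case prior need not be MEU-optimal (Example~\ref{ex:A}).

\subsection*{This Paper's Contribution}
Our proof has two steps, and it includes existence.

First, the Lagrangian is affine in the \emph{pair} consisting of the prior and the multiplier. Both can therefore be obtained at once, by minimizing a finite sum of squares (Lemma~\ref{lem}).

Second, we take feasible contracts whose values are within $2^{-n}$ of the supremum. These errors are summable. If the multiplier is positive, this forces the contracts to converge to the state-by-state rule, almost surely for the insurer. We cover the loss in full wherever convergence fails. This costs the insurer nothing and cannot hurt the DM under any prior, so the resulting contract is optimal. If the multiplier is zero, the contracts converge to full insurance almost surely under every prior. Thus existence, the formula, and the treatment of singular beliefs all come from one observation.

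The only measure theory needed is monotone and bounded convergence, together with the Lebesgue decomposition that appears in the statement. Theorem~\ref{thm:main} keeps the strict concavity and Inada conditions of \cite{BBG} for the DM, and drops them for the insurer. Its conclusion is that of \cite[Theorem~3.2]{BBG}, with two unavoidable corrections explained in Remark~\ref{rem:compare}: the participation constraint cannot bind if full insurance satisfies it strictly, and one equation needs a normalization of the insurer's utility.

The same lemma handles the no-sabotage condition (Theorem~\ref{thm:ns}). We obtain the formula of \cite[Theorem~3.4]{BBG} when the condition is imposed almost surely for the insurer. When it is imposed in every state, that formula can fail (Example~\ref{ex:ns}), and we prove the corrected one.

\subsection*{Other Related Literature}
Both steps adapt known ideas. Lemma~\ref{lem} is a theorem of the alternative of the type proved by Fan, Glicksberg, and Hoffman \cite{FGH}. Its proof is the nearest-point argument of von Neumann and Morgenstern \cite{vNM}, written with squared positive parts as in Brown and von Neumann \cite{BvN}; see Calder \cite{Calder} for a related argument due to Nikaid\^o. The convergence of optimizing sequences to a function determined by a dual solution is developed for convex integral functionals by Csisz\'ar and Mat\'u\v{s} \cite{CM}. Here that convergence also selects one null event that works for all priors. It takes the place of the weak compactness or Koml\'os-type arguments customary in robust testing and investment (e.g., \cite{CK,SW}).

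For the no-sabotage condition we refer to Carlier and Dana \cite{CD}. The computation with marginal indemnities in Section~\ref{sec:ns} is standard and is also used in \cite{BBG}; see Assa \cite{Assa}, Xu et al.\ \cite{XZZ}, and, for heterogeneous beliefs, Chi and Zhuang \cite{CZ}.

Section~\ref{sec:setup} describes the model, Section~\ref{sec:main} contains the proofs, Section~\ref{sec:ex} gives two examples, and Section~\ref{sec:end} concludes.

\section{Setup and Preliminaries}\label{sec:setup}

The loss is a function $X:S\to[0,M]$ on a state space $S$, with $M<\infty$, and $\Sigma=\sigma\{X\}$. All events and random variables are $\Sigma$-measurable, and all probability measures are countably additive. The weak$^*$ topology is the coarsest one for which $P\mapsto\E_P[Z]$ is continuous for every bounded random variable $Z$.

\subsection{The Preferences of the Two Parties}
The DM has initial wealth $W_0$, a utility function $u$, and a nonempty, convex, weak$^*$-compact set $\cC$ of probability measures. The insurer has initial wealth $\WI$, a utility function $v$, and a probability measure $Q$. The premium $\Pi_0>0$ and the loading $\rho\ge0$ are given.

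\begin{assumption}\label{ass}
Both $u$ and $v$ are concave, strictly increasing $C^1$ functions on $\mathbb{R}$.
\end{assumption}

For a payment $y$ in state $s$, we normalize the two utilities as
\begin{align*}
f(s,y)&:=u(W_0-X(s)+y-\Pi_0)-u(W_0-\Pi_0),\\
g(y)&:=v(\WI-(1+\rho)y+\Pi_0)-v(\WI).
\end{align*}
Both are concave in $y$, with $f$ strictly increasing, $g$ strictly decreasing, and $g(0)>0$. We write $f(Y)$ for $s\mapsto f(s,Y(s))$. Then $f(Y)\le f(X)=0$ whenever $Y\le X$. The DM and the insurer evaluate an indemnity $Y$ by
\[
V(Y):=\inf_{P\in\cC}\E_P[f(Y)]
\qquad\text{and}\qquad
G(Y):=\E_Q[g(Y)].
\]

\begin{remark}\label{rem:dec}
A probability measure $P^*$ has a Lebesgue decomposition $P^*=P^*_{ac}+P^*_s$ relative to $Q$. It comes with a density $h^*=dP^*_{ac}/dQ:S\to[0,\infty)$ and an event $A$ such that $P^*_s(A)=Q(S\setminus A)=0$. These properties persist if a $Q$-null event is removed from $A$. We call this \emph{shrinking} $A$.
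\end{remark}

\subsection{Admissible Indemnity Functions}
Let $\cI$ be the set of random variables $Y$ with $0\le Y\le X$. Let $\cJ$ be the set of nondecreasing $1$-Lipschitz functions $I$ on $[0,M]$ with $I(0)=0$. Imposing the no-sabotage condition in every state, or $Q$-almost surely, gives the classes
\[
\hat\cI:=\{I(X):I\in\cJ\},
\qquad
\hat\cI_Q:=\{Y\in\cI: Y=I(X)\ Q\text{-a.s.\ for some }I\in\cJ\}.
\]
All three classes are convex and contain $0$ and $X$.

\section{Optimal Indemnity Functions}\label{sec:main}

Let $\cF$ be one of these classes. Up to an additive constant in the objective, the problem of \cite{BBG} is
\begin{equation}\label{P}
m:=\sup\{V(Y):Y\in\cF,\ G(Y)\ge0\}.\tag{$P$}
\end{equation}
We call $Y\in\cF$ \emph{feasible} if it satisfies the participation constraint $G(Y)\ge0$. Since $0$ is feasible, $-\infty<m\le0$. A feasible $Y^*$ and a prior $P^*\in\cC$ form a \emph{saddle point} if
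\[
\E_{P^*}[f(Y)]\le\E_{P^*}[f(Y^*)]\le\E_P[f(Y^*)]
\]
for all feasible $Y$ and all $P\in\cC$.

\begin{lemma}\label{lem}
Under Assumption~\ref{ass}, there are $P^*\in\cC$ and $\lambda^*\ge0$ such that
\begin{equation}\label{eq:L}
L(Y):=\E_{P^*}[f(Y)]+\lambda^*G(Y)\le m\qquad\text{for all }Y\in\cF.
\end{equation}
If $Y^*$ solves \eqref{P}, then $L(Y^*)=m$, $\lambda^*G(Y^*)=0$, and $(Y^*,P^*)$ is a saddle point.
\end{lemma}

\begin{proof}
For $z=(P,\lambda)\in K:=\cC\times[0,\infty)$, put
\[
e_Y(z):=\E_P[f(Y)]+\lambda G(Y)-m.
\]
This is continuous and affine in $z$, and concave in $Y$. Since $G(0)>0$, the sublevel sets of $e_0$ are compact.

Suppose that no pair satisfies \eqref{eq:L}. Then the open sets $\{e_Y>0\}$ cover $K$. As $\{e_0\le0\}$ is compact, finitely many suffice, say those of $Y_1=0,Y_2,\dots,Y_k$. The continuous function $\sum_i(e_{Y_i}^+)^2$ has compact sublevel sets, and hence a minimizer $\bar z$. The numbers $a_i:=e_{Y_i}^+(\bar z)$ are not all zero. Differentiating along the segment from $\bar z$ to any $z\in K$ gives
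\[
\sum_i a_ie_{Y_i}(z)\ \ge\ \sum_i a_ie_{Y_i}(\bar z)=\sum_i a_i^2.
\]
By concavity, $\bar Y:=\sum_i a_iY_i/\sum_i a_i\in\cF$ satisfies $e_{\bar Y}\ge\varepsilon:=\sum_i a_i^2/\sum_i a_i>0$ on $K$. Letting $\lambda\to\infty$ shows that $\bar Y$ is feasible. Taking $\lambda=0$ shows that $V(\bar Y)\ge m+\varepsilon$, a contradiction.

The last assertions follow from \eqref{eq:L} and $m=V(Y^*)\le\E_{P^*}[f(Y^*)]\le L(Y^*)\le m$.
\end{proof}

\subsection{Without the No-Sabotage Condition}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, let $u$ be strictly concave with $u'(-\infty)=+\infty$ and $u'(+\infty)=0$, and let $\cF=\cI$. There are $P^*\in\cC$, $\lambda^*\ge0$, and a solution $Y^*$ of \eqref{P} such that $(Y^*,P^*)$ is a saddle point and
\begin{equation}\label{eq:form}
Y^*=\widetilde Y^*\one_{A\setminus A_{h^*}}+Y_{h^*}\one_{A_{h^*}}+X\one_{S\setminus A},
\end{equation}
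where
\begin{enumerate}[label=\textup{(\alph*)},itemsep=3pt]
\item $P^*=P^*_{ac}+P^*_s$ is the Lebesgue decomposition and $P^*_s(A)=Q(S\setminus A)=0$;
\item $h^*=dP^*_{ac}/dQ$ takes values in $[0,\infty)$;
\item $A_{h^*}=A\cap\{h^*=0\}$;
\item one of the following holds:

\noindent\textbf{\textup{Case 1.}} $\lambda^*>0$, $Y_{h^*}=0$, and $\widetilde Y^*=\max[0,\min(X,Y_0^*)]$, where for each $s\in A\setminus A_{h^*}$ the number $Y_0^*(s)$ is the unique root $y$ of
\begin{equation}\label{eq:foc}
u'(W_0-X(s)+y-\Pi_0)h^*(s)-\lambda^*(1+\rho)v'(\WI-(1+\rho)y+\Pi_0)=0;
\end{equation}

\noindent\textbf{\textup{Case 2.}} $\lambda^*=0$, $\widetilde Y^*=X$, and $Y_{h^*}$ satisfies
\begin{equation}\label{eq:case2}
G\big(Y_{h^*}\one_{A_{h^*}}+X\one_{A\setminus A_{h^*}}\big)=\max(0,G(X));
\end{equation}
\item if $G(X)\le0$, then $\E_Q[v(\WI-(1+\rho)Y^*+\Pi_0)]=v(\WI)$; otherwise $Y^*=X$ and $\lambda^*=0$.
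\end{enumerate}
\end{theorem}

\begin{proof}
Take $P^*,\lambda^*$ from Lemma~\ref{lem} and $A,h^*$ from Remark~\ref{rem:dec}. Choose feasible $Y_n$ with
\[
V(Y_n)\ge m-2^{-n}.
\]
In both cases we use the fact that nonnegative random variables with summable expectations tend to zero almost surely, because their sum is integrable.

\medskip
\noindent\textbf{Case 1: $\lambda^*>0$.}
Put $\ell(s,y):=h^*(s)f(s,y)+\lambda^*g(y)$. If $h^*(s)=0$, then $\ell(s,\cdot)$ is strictly decreasing. If $h^*(s)>0$, its derivative is the left side of \eqref{eq:foc}. This is continuous and strictly decreasing, and it changes sign by the limit conditions on $u'$, since $v'$ is positive and nonincreasing. Hence $\ell(s,\cdot)$ has a unique maximizer $Z(s)$ on $[0,X(s)]$, given by the formulas of Case~1. The function $Z$ is measurable, because $Y_0^*(s)>y$ exactly when $\partial_y\ell(s,y)>0$.

For every $Y\in\cI$,
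\[
L(Y)=\E_Q[\ell(Y)]+\int_{S\setminus A}f(Y)\,dP^*\le\E_Q[\ell(Y)],
\]
with equality if $Y=X$ off $A$. Therefore
\[
\E_Q[\ell(Z)-\ell(Y_n)]\le L(Z\one_A+X\one_{S\setminus A})-L(Y_n)\le m-V(Y_n)\le2^{-n}.
\]
The integrand is nonnegative, so $\ell(Y_n)\to\ell(Z)$ $Q$-a.s. In each state where this holds, every cluster point of $Y_n(s)$ maximizes $\ell(s,\cdot)$ on $[0,X(s)]$, so $Y_n(s)\to Z(s)$.

Shrink $A$ so that $Y_n\to Z$ everywhere on $A$, and set $Y^*:=Z\one_A+X\one_{S\setminus A}$. Bounded convergence and $f(Y_n)\le0$ give
\begin{equation}\label{eq:limit}
G(Y^*)=\lim_nG(Y_n)\ge0,
\qquad
\E_P[f(Y^*)]=\lim_n\int_Af(Y_n)\,dP\ge\lim_nV(Y_n)=m
\end{equation}
for every $P\in\cC$. Thus $Y^*$ is optimal. Lemma~\ref{lem} yields $G(Y^*)=0$, which gives (e) because $G(X)\le G(Y^*)$.

\medskip
\noindent\textbf{Case 2: $\lambda^*=0$.}
Taking $Y=X$ in \eqref{eq:L} gives $m=0$. Hence $\E_P[-f(Y_n)]\le2^{-n}$, and the event $B:=\{Y_n\to X\}$ has $P(B)=1$, for every $P\in\cC$. Any feasible indemnity equal to $X$ on $B$ is therefore optimal. One such indemnity is $X\one_B$, since
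\[
G(X\one_B)=\lim_nG(Y_n\one_B)\qquad\text{and}\qquad G(Y_n\one_B)\ge G(Y_n)\ge0.
\]
As $P^*(B)=1$, we have $h^*=0$ $Q$-a.s.\ off $B$. Shrink $A$ so that $A\setminus B\subseteq A_{h^*}$. Let $Y^*$ equal $cX$ on $A\setminus B$ and $X$ elsewhere. For $c=0$ this is $Q$-a.s.\ equal to $X\one_B$, and so it is feasible. By continuity there is a largest $c\in[0,1]$ for which it is feasible, and for this $c$ either $G(Y^*)=0$ or $Y^*=X$. This proves \eqref{eq:form}, \eqref{eq:case2}, and (e).
\end{proof}

\begin{remark}\label{rem:compare}
The conclusion differs from the one printed in \cite[Theorem~3.2]{BBG} in two places.

First, the participation constraint is there asserted to bind without exception. If $G(X)>0$, then $G(Y)\ge G(X)>0$ for all $Y\in\cI$, so it cannot bind. Part (e) gives equality in every other case.

Second, suppose that $G(X)\le0$, and let $w:=\WI+\Pi_0$. Since $A_{h^*}$ and $A\setminus A_{h^*}$ are disjoint, \eqref{eq:case2} is equivalent to
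\[
\E_Q\big[v(w-(1+\rho)Y_{h^*}\one_{A_{h^*}})\big]
=v(\WI)-\E_Q\big[v(w-(1+\rho)X\one_{A\setminus A_{h^*}})\big]+v(w).
\]
The printed equation omits the last term. We recover it under the normalization $v(w)=0$, which does not affect \eqref{P}. Some normalization is necessary, as one sees by adding a large constant to $v$.
\end{remark}

\subsection{With the No-Sabotage Condition}\label{sec:ns}

The indemnity in \cite[Theorem~3.4]{BBG} is asserted to belong to $\hat\cI$ only $Q$-almost surely. Part (i) below proves that formula for the class $\hat\cI_Q$, with the proviso on the participation constraint from Remark~\ref{rem:compare}. Part (ii) treats $\hat\cI$ itself.

\begin{theorem}\label{thm:ns}
Let Assumption~\ref{ass} hold, and let $\cF$ be $\hat\cI_Q$ or $\hat\cI$. There are $P^*\in\cC$, $\lambda^*\ge0$, $A$, $h^*$, and a solution $Y^*$ of \eqref{P} such that $(Y^*,P^*)$ is a saddle point and \textup{(a)}, \textup{(b)}, \textup{(e)} of Theorem~\ref{thm:main} hold. The solution is described by a function $I^*\in\cJ$ that satisfies, for almost every $t\in[0,M]$,
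\begin{equation}\label{eq:sign}
(I^*)'(t)=
\begin{cases}
0,&\text{if }\Psi(t)<0,\\
\kappa(t),&\text{if }\Psi(t)=0,\\
1,&\text{if }\Psi(t)>0,
\end{cases}
\end{equation}
with $\kappa$ measurable and $[0,1]$-valued. Writing $U:=u'(W_0-X+I^*(X)-\Pi_0)$ and
\[
\Psi_0(t):=\int_{A\cap\{X\ge t\}}\Big(Uh^*-\lambda^*(1+\rho)v'\big(\WI-(1+\rho)I^*(X)+\Pi_0\big)\Big)\,dQ,
\]
we have:
\begin{enumerate}[label=\textup{(\roman*)},itemsep=3pt]
\item if $\cF=\hat\cI_Q$, then $Y^*=I^*(X)\one_A+X\one_{S\setminus A}$ and $\Psi=\Psi_0$;
\item if $\cF=\hat\cI$, then $Y^*=I^*(X)$ and $\Psi(t)=\Psi_0(t)+\int_{\{X\ge t\}}U\,dP^*_s$.
\end{enumerate}
\end{theorem}

\begin{proof}
Choose $P^*,\lambda^*,A,h^*$, and $Y_n$ as before, now for the class $\cF$. Set $D:=A$ in (i) and $D:=S$ in (ii). After shrinking $A$ in (i), we have $Y_n=I_n(X)$ on $D$ for all $n$, with $I_n\in\cJ$. For $I\in\cJ$, write
\[
Y^I:=I(X)\one_D+X\one_{S\setminus D}\in\cF.
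\]
By the Arzel\`a--Ascoli theorem, a subsequence of $(I_n)$ converges to some $I\in\cJ$. Then \eqref{eq:limit}, with $D$ in place of $A$, shows that $Y^I$ is optimal. Let $I^*(x):=(1-c)I(x)+cx$, with the largest $c\in[0,1]$ for which $Y^*:=Y^{I^*}$ is feasible. Since $Y^*\ge Y^I$, it is also optimal, and either $G(Y^*)=0$ or $Y^*=X$. Together with Lemma~\ref{lem}, this gives (e).

Consider the finite signed measure
\[
d\nu:=\one_DU\,dP^*+\lambda^*g'(I^*(X))\,dQ.
\]
In both cases $\Psi(t)=\nu(X\ge t)$. By Lemma~\ref{lem}, $Y^*$ maximizes $L$ over $\cF$. For $J\in\cJ$, differentiate $L$ along the segment from $Y^*$ to $Y^J$; this is allowed because $u'$ and $v'$ are bounded on bounded intervals. With Fubini's theorem,
\[
0\ge\int\big(J(X)-I^*(X)\big)\,d\nu=\int_0^M\big(J'(t)-(I^*)'(t)\big)\Psi(t)\,dt.
\]
For $J(x):=\int_0^x\one_{\{\Psi(t)>0\}}\,dt$, the last integrand is nonnegative. It thus vanishes almost everywhere, which is \eqref{eq:sign}.
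\end{proof}

Since $h^*$ is $\sigma\{X\}$-measurable, it equals $\xi^*(X)$ for a Borel function $\xi^*$. A change of variables turns $\Psi_0$ into the integral against the $Q$-distribution of $X$ that appears in \cite{BBG}.

\section{Examples}\label{sec:ex}

In both examples $X(s)=s$, $\rho=0$, and $\Pi_0=1/2$, and $\delta_s$ denotes the point mass at $s$.

\begin{example}[The event $A$ must be chosen]\label{ex:A}
Let $S=\{1,2\}$ and $Q=\delta_1$, let $\cC$ contain all probability measures, and let $u,v$ be as in Theorem~\ref{thm:main}. An indemnity $Y\in\cI$ is feasible exactly when $Y(1)\le1/2$. The DM minimizes the largest retention, so $Y$ is optimal exactly when $Y(1)=1/2$ and $Y(2)\ge3/2$.

Inequality \eqref{eq:L} holds with $P^*=\delta_1$ and $\lambda^*=u'(W_0-1)/v'(\WI)$. The choices $A=S$ and $h^*=\one_{\{1\}}$ satisfy (a) and (b), but then \eqref{eq:form} gives $Y(1)=1/2$ and $Y(2)=0$. This is a best response to $P^*$, and it is not optimal. Our proof removes state $2$ from $A$, because a maximizing sequence cannot tend to $0$ there.
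\end{example}

\begin{example}[The singular term is needed]\label{ex:ns}
Let $S=\{1,2,3\}$, $u(x)=v(x)=x$, $Q=\frac12(\delta_2+\delta_3)$, $\cC=\{\frac23\delta_1+\frac13\delta_3\}$, and $\cF=\hat\cI$. In terms of $b_i:=I(i)-I(i-1)\in[0,1]$, the problem is to maximize
\[
b_1+\tfrac13b_2+\tfrac13b_3
\qquad\text{subject to}\qquad
b_1+b_2+\tfrac12b_3\le\tfrac12.
\]
The unique solution is $b=(\frac12,0,0)$, that is, $Y^*\equiv\frac12$. Necessarily $A=\{2,3\}$, so the loss is not fully covered off $A$.

Moreover, $\Psi_0=\frac13-\lambda^*$ on $(0,2]$ and $\Psi_0=\frac13-\frac12\lambda^*$ on $(2,3]$. Suppose that $I$ obeys \eqref{eq:sign} with $\Psi=\Psi_0$ and that $I(2)=\frac12$. Then $\lambda^*=\frac13$, which forces $I(3)=\frac32$. Without the singular term, the rule therefore fails to produce the optimum over $\hat\cI$, even $Q$-almost surely.
\end{example}

\section{Conclusion}\label{sec:end}

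Under the hypotheses of Theorem~\ref{thm:main}, the optimal indemnity of an MEU-maximizer follows from the single inequality \eqref{eq:L} and the behavior of a maximizing sequence. Convexity and compactness of the set of priors are used only to obtain that inequality. Full coverage on an event that the insurer considers null then makes the limiting contract optimal against all priors at once. If the no-sabotage condition must hold in every state, such coverage is no longer free, and the singular part of the worst-case prior enters the marginal rule.

\begin{thebibliography}{99}

\bibitem{Arrow} K.~J. Arrow. Uncertainty and the welfare economics of medical care. \emph{American Economic Review}, 53:941--973, 1963.

\bibitem{Assa} H. Assa. On optimal reinsurance policy with distortion risk measures and premiums. \emph{Insurance: Mathematics and Economics}, 61:70--75, 2015.

\bibitem{BBG} C. Birghila, T.~J. Boonen, and M. Ghossoub. Optimal insurance under maxmin expected utility. arXiv:2010.07383, October 2020.

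\bibitem{BBGj} C. Birghila, T.~J. Boonen, and M. Ghossoub. Optimal insurance under maxmin expected utility. \emph{Finance and Stochastics}, 27(2):467--501, 2023.

\bibitem{BvN} G.~W. Brown and J. von Neumann. Solutions of games by differential equations. In \emph{Contributions to the Theory of Games I}, pages 73--79. Princeton University Press, 1950.

\bibitem{Calder} J. Calder. An elementary proof of a minimax theorem. arXiv:2511.19416, 2025.

\bibitem{CD} G. Carlier and R.-A. Dana. Pareto efficient insurance contracts when the insurer's cost function is discontinuous. \emph{Economic Theory}, 21:871--893, 2003.

\bibitem{CZ} Y. Chi and S.~C. Zhuang. Optimal insurance with belief heterogeneity and incentive compatibility. \emph{Insurance: Mathematics and Economics}, 92:104--114, 2020.

\bibitem{CM} I. Csisz\'ar and F. Mat\'u\v{s}. Generalized minimizers of convex integral functionals, Bregman distance, Pythagorean identities. arXiv:1202.0666, 2012.

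\bibitem{CK} J. Cvitani\'c and I. Karatzas. Generalized Neyman--Pearson lemma via convex duality. \emph{Bernoulli}, 7:79--97, 2001.

\bibitem{FGH} K. Fan, I. Glicksberg, and A.~J. Hoffman. Systems of inequalities involving convex functions. \emph{Proceedings of the American Mathematical Society}, 8:617--622, 1957.

\bibitem{Ghossoub} M. Ghossoub. Budget-constrained optimal insurance with belief heterogeneity. \emph{Insurance: Mathematics and Economics}, 89:79--91, 2019.

\bibitem{GS} I. Gilboa and D. Schmeidler. Maxmin expected utility with non-unique prior. \emph{Journal of Mathematical Economics}, 18:141--153, 1989.

\bibitem{Raviv} A. Raviv. The design of an optimal insurance policy. \emph{American Economic Review}, 69:84--96, 1979.

\bibitem{SW} A. Schied and C.-T. Wu. Duality theory for optimal investments under model uncertainty. \emph{Statistics \& Decisions}, 23:199--217, 2005.

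\bibitem{Sion} M. Sion. On general minimax theorems. \emph{Pacific Journal of Mathematics}, 8:171--176, 1958.

\bibitem{vNM} J. von Neumann and O. Morgenstern. \emph{Theory of Games and Economic Behavior}. Princeton University Press, 1944.

\bibitem{XZZ} Z.~Q. Xu, X.~Y. Zhou, and S.~C. Zhuang. Optimal insurance under rank-dependent utility and incentive compatibility. \emph{Mathematical Finance}, 29:659--692, 2019.

\end{thebibliography}

\end{document}
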